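# Sharp Wasserstein rates between random ReLU networks and their Gaussian process limits in the function space setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a randomly initialized ReLU network, viewed as a random function on the unit sphere of $\mathbb R^d$, converges to its Gaussian process limit in the 2-Wasserstein distance over $L^2$. For every fixed depth, every $d\ge5$ and every width $N$, we prove upper and lower bounds that match up to constants independent of both $N$ and $d$. The distance has order $d^{-3/4}N^{-3/(2d-2)}$ when $N\ge2^d$, and order $(\log d/\log N)^{3/4}$ when $d\le N\le e^{\sqrt d}$. For one hidden layer with Gaussian weights we also settle the remaining dimensions $d=2,3,4$, where the rates are $N^{-1}$, $N^{-3/4}$ and $N^{-1/2}$. The upper bounds rest on weighted Hilbert–Schmidt estimates for empirical covariance operators and, in low dimensions, on a multiscale bound in terms of regularized Kullback–Leibler divergences.

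## 1. Introduction

Gaussian processes are the standard model for wide neural networks with random weights (Neal, 1996; Lee et al., 2018; Matthews et al., 2018). They describe both the prior of a Bayesian network and the starting point of gradient training. Since networks have finite width, a substantial literature asks how accurate this model is.

**Finite-dimensional setting.** At a fixed finite set of inputs the question is well understood. For Gaussian weights and width $N$, Basteri and Trevisan (2024) proved the Wasserstein rate $N^{-1/2}$. Under nondegeneracy assumptions the optimal rate is $N^{-1}$ (Trevisan, 2023; Favaro et al., 2025; Celli and Peccati, 2025). Non-Gaussian weights are treated by Celli (2026) and Giovagnini et al. (2026). The constants in these results depend on the set of inputs.

**Function space setting.** Eldan, Mikulincer and Schramm (2021) introduced the problem of coupling the entire random function with its limit, in the 2-Wasserstein distance over $L^2$ of the sphere. For one hidden ReLU layer their bound is a power of $\log d\,\log\log N/\log N$. Klukowski (2022) obtained the power law $N^{-3/(4d-2)}$. Cammarota et al. (2024) worked with a weaker metric, and Wiederhold et al. (2026) derive functional bounds for shallow networks from bounds at finitely many inputs.

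For deep networks, Favaro et al. (2025) proved the rate $N^{-1/8}$ under a summability condition on the eigenvalues of the limiting covariance. Balasubramanian et al. (2024) gave bounds in the supremum norm for layers whose widths grow at different speeds. To our knowledge, the optimal rate for ReLU has remained open even for one hidden layer, and no lower bound has shown that the exponent must deteriorate with $d$.

**Contributions of this paper.**

1. For ReLU networks of any fixed depth and $d\ge5$, we prove an upper bound that is explicit in $N$ and $d$. For fixed $d$ its exponent is $3/(2d-2)$, more than twice that of Klukowski (2022). The weights after the first layer need not be Gaussian.
2. We prove a matching lower bound at every depth and for all $N$.
3. We bound the Wasserstein distance to a Gaussian measure on a Hilbert space by a sum of regularized Kullback–Leibler (KL) divergences over noise levels.
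4. With this bound we obtain the optimal rates for one hidden layer with Gaussian weights when $d=2,3,4$.

**Other prior and related work.** The harmonic analysis of ReLU kernels in fixed dimension is due to Bach (2017) and, for deep kernels, Bietti and Bach (2021). Klukowski (2022) applied spherical harmonics to the present problem. Our upper bound uses the layerwise coupling of Basteri and Trevisan (2024) and the martingale embedding method of Eldan, Mikulincer and Zhai (2020). It also uses a comparison between the Bures distance and the Bures $\chi^2$-divergence that is known in quantum information (see Bădescu et al., 2019). In low dimensions we use the HSI inequality of Ledoux, Nourdin and Peccati (2015), and a bound on the Hilbert–Carleman determinant that Minh (2022) employed for regularized divergences between Gaussian measures.

## 2. Random networks and their Gaussian process limits

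Let $d\ge2$, let $\sigma$ be the uniform probability measure on the unit sphere $S\subset\mathbb R^d$, and let $\mathcal H=L^2(S,\sigma)$. For random elements of $\mathcal H$,
$$\mathcal W_2^2(X,Y)=\inf\mathbb E\|X-Y\|^2,$$
the infimum being over all couplings. Let $\psi(t)=\sqrt2\max(t,0)$. A network with $L$ hidden layers of widths $N_1,\dots,N_L$ is defined by
$$z^1_i(x)=\langle w_i,x\rangle,\qquad z^{l+1}_i(x)=\frac1{\sqrt{N_l}}\sum_{j=1}^{N_l}W^{l+1}_{ij}\,\psi(z^l_j(x)),\qquad f=z_1^{L+1},$$
where $N_{L+1}=1$. All weights are independent. We make the following assumptions throughout.

- **(A1)** The $w_i$ are all standard Gaussian in $\mathbb R^d$, or all uniform on the sphere of radius $\sqrt d$.
- **(A2)** The $W^l_{ij}$ are copies of a symmetric variable $s$ with $\mathbb Es^2=1$ and $\mathbb Es^{10}\le\Lambda$.
- **(A3)** $N:=N_1\le N_l$ for $1\le l\le L$.

This covers equal widths, Gaussian weights, and the random signs of Eldan et al. (2021). The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $L$ and $\Lambda$.

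**The limit.** Let
$$\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi}=\frac1\pi+\frac t2+\frac{t^2}{2\pi}+\cdots$$
be the arc-cosine kernel (Cho and Saul, 2009). Its Taylor coefficients are nonnegative. Let $\kappa_l$ be its $l$-fold composition, and let $G_l$ be the continuous centered Gaussian process with covariance $\kappa_l(\langle x,x'\rangle)$. Its covariance operator $K_l$ has trace one. The infinite-width limit of $f$ is $G_L$.

Define the random features
$$\phi_1=\psi(\langle w_1,\cdot\rangle),\qquad \phi_{l+1}=\psi(G_l).$$
They satisfy $\mathbb E\,\phi_l\otimes\phi_l=K_l$ and $\mathbb E\|\phi_l\|^4\le6$.

**Spherical harmonics.** We use standard facts, for which see Dai and Xu (2013). Let $\Pi_j$ be the projection onto the harmonics of degree $j$. Its rank $n_j$ satisfies
$$q_j\le n_j\le2q_j,\qquad q_j=\binom{j+d-2}{j}.$$
Let $P_j$ be the Gegenbauer polynomial normalized by $P_j(1)=1$. On $[-1,1]$,
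$$|P_j|\le1,\qquad |P_j'|\le E_j:=\frac{j(j+d-2)}{d-1}\asymp j+\frac{j^2}d,$$
and for $j\ge1$,
$$(2j+d-2)\,tP_j=(j+d-2)P_{j+1}+jP_{j-1}.\tag{1}$$
Write $\kappa_l=\sum_jb_{l,j}P_j$. Then $b_{l,j}=\mathbb E\|\Pi_j\phi_l\|^2$, and $K_l$ acts on degree $j$ as multiplication by $\lambda_{l,j}=b_{l,j}/n_j$.

**The critical degree.** For real $k\ge1$, define
$$\varepsilon_k=\Big(k+\frac{k^2}d\Big)^{-3/2},\qquad Q_k=k\prod_{i=1}^{d-2}\Big(1+\frac ki\Big).$$
For integer $k$ we have $Q_k=kq_k$. Let $k_*=k_*(N,d)$ be the largest integer $k\ge1$ with $Q_k\le N$, and let $k_*=1$ if there is none.

## 3. Spectral and regularity estimates

The first estimate describes the limiting kernels uniformly in $d$.

**Proposition 1 (Spectrum of the limiting kernels).** For $1\le l\le L$ we have $b_{l,0}\asymp1$. Furthermore:

1. $b_{1,1}=1/2$, and $b_{1,j}=0$ for odd $j\ge3$.
2. For even $j\ge2$, $b_{1,j}\asymp\varepsilon_j/j$. The eigenvalues $\lambda_{1,j}$ decrease along even $j$.
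3. For $2\le l\le L$ and all $j\ge1$, $b_{l,j}\gtrsim\varepsilon_j/j$.

The second shows that the high-frequency energy of a single feature is bounded, in second moment, at the scale $\varepsilon_k$. This is what allows us to treat the deeper layers.

**Proposition 2 (Regularity of the features).** For $1\le l\le L$ and all integers $k\ge1$,
$$\mathbb E\|\Pi_{\ge k}\phi_l\|^4\lesssim\varepsilon_k^2.$$
In particular, $\sum_{j\ge k}b_{l,j}\lesssim\varepsilon_k$.

## 4. Wasserstein rates for networks of any depth

We start with a single layer whose incoming features are independent.

**Proposition 3 (Gaussian approximation of one layer).** Assume $d\ge5$. Let $\phi^{(1)},\dots,\phi^{(n)}$ be independent copies of $\phi_l$, where $l\le L$ and $n\ge N$. Let $s_1,\dots,s_n$ be independent copies of $s$, independent of the features. Let $\mu$ be the conditional law of $n^{-1/2}\sum_js_j\phi^{(j)}$ given the features. Then
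$$\mathbb E\,\mathcal W_2^2(\mu,\mathcal N(0,K_l))\lesssim\varepsilon_{k_*}.$$
If $s$ is Gaussian, the bound holds for $d=4$ with right side $\log(2N)/N$, and for $d=2,3$ with right side $1/N$.

Iterating over the layers gives the upper bound.

**Theorem 4 (Upper bound).** Assume A1–A3 and $d\ge5$. Then
$$\mathcal W_2^2(f,G_L)\lesssim\varepsilon_{k_*}.$$
If $s$ is Gaussian, then $\mathcal W_2^2(f,G_L)\lesssim\log(2N)/N$ for $d=4$, and $\mathcal W_2^2(f,G_L)\lesssim1/N$ for $d=2,3$.

The lower bound comes from the first layer. At degrees above $k_*$, the network stays correlated with a combination of only $N$ ridge functions, whatever its depth. No coupling gives the Gaussian process a comparable correlation.

**Theorem 5 (Lower bound).** Assume A1–A2. For all $d\ge2$ and $N=N_1\ge1$,
$$\mathcal W_2^2(f,G_L)\gtrsim\varepsilon_{k_*}.$$

**Corollary 6 (Optimal rates).** Assume A1–A3 and $d\ge5$. Then
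$$\mathcal W_2(f,G_L)\asymp\Big(k_*+\frac{k_*^2}{d}\Big)^{-3/4}.$$
In particular,
$$\mathcal W_2(f,G_L)\asymp\begin{cases}(\log d/\log N)^{3/4},& d\le N\le e^{\sqrt d},\\[2pt] d^{-3/4}N^{-3/(2d-2)},&N\ge2^d.\end{cases}$$

Thus, for a small fixed accuracy $\delta$ and $d\to\infty$, the necessary and sufficient width is $d^{\Theta(\delta^{-4/3})}$. Depth affects only the constants.

**Comparison with previous work.** Theorem 5 shows that no bound $C_dN^{-c}$ with $c>0$ independent of $d$ can hold for ReLU. The same conclusion follows for the 2-Wasserstein distance over any stronger norm. For example, the rate $N^{-1/8}$ cannot extend to the present setting when $d\ge14$. Corollary 6 also shows that the logarithmic dependence on $N$ in Eldan et al. (2021) is unavoidable in high dimension.

## 5. Regularized Kullback–Leibler divergences and the low-dimensional setting

The coupling in Proposition 3 is conditional on the features, so it pays for the $N^{-1/2}$ fluctuations of their empirical covariance. For small $d$ these fluctuations partly average out. We capture this by examining the network at each level of noise separately.

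**Definition 7 (Regularized KL divergence).** Let $X$ be a centered random element of $\mathcal H$ with covariance $K$, and let $G\sim\mathcal N(0,K)$. For $\gamma>0$, set
$$\mathrm{KL}^\gamma(X\|G)=\sup_\Pi\mathrm{KL}\big(\Pi X+\sqrt\gamma Z\,\big\|\,\Pi G+\sqrt\gamma Z\big).$$
Here $\Pi$ ranges over projections onto finite sums of eigenspaces of $K$ with positive eigenvalues, and $Z$ is an independent standard Gaussian vector in the range of $\Pi$.

For pairs of Gaussian measures, this regularization of the covariance by $\gamma I$ is the one studied in Minh (2022).

**Proposition 8 (Multiscale bound).** Suppose $\operatorname{tr}K\le1$, and let $(\lambda_a)$ be the eigenvalues of $K$. For every integer $p_0\ge0$,
$$\mathcal W_2(X,G)\le\Big(2\sum_a\min(\lambda_a,2^{-p_0})\Big)^{1/2}+\sum_{p=0}^{p_0}\Big(2^{1-p}\,\mathrm{KL}^{2^{-p}}(X\|G)\Big)^{1/2}.$$

**Proposition 9 (Regularized divergence of a shallow network).** Let $L=1$, let all weights be Gaussian, and let $d\le4$. For $0<\gamma\le1$ put $m=\gamma^{-\alpha}$, where $\alpha=(d-1)/(d+2)$. Then
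$$\mathrm{KL}^\gamma(f\|G_1)\lesssim\begin{cases}m^3N^{-2}\log(2N/m),& d=3,4,\quad m\le N,\\[2pt] m^{7/2}N^{-2}\log(2m),& d=2,\quad m\le N^{2/3}.\end{cases}$$

Together, the two propositions complete the picture for one hidden layer.

**Theorem 10 (Optimal rates in low dimensions).** Let $L=1$ and let all weights be Gaussian. Then
$$\mathcal W_2(f,G_1)\asymp\begin{cases}N^{-1},&d=2,\\ N^{-3/4},&d=3,\\ N^{-1/2},&d=4.\end{cases}$$

## 6. Conclusion and future work

We have determined the order of the Wasserstein distance between a random ReLU network and its limit in two settings:

1. At every fixed depth, jointly in the width and in the dimension $d\ge5$.
2. For one hidden layer with Gaussian weights, in every dimension.

For deep networks with Gaussian weights, our bounds differ by a factor $\sqrt{\log N}$ when $d=4$ and by a power of $N$ when $d=2,3$. These cases remain open, as does the optimal rate when a later layer is much narrower than the first.

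## Appendix A. Proofs of main results

Elementary properties of $\varepsilon_k$ and $Q_k$ are collected in Lemma 13. We write $w_i=\sqrt d\,r_iu_i$, with $u_i$ uniform on $S$ and independent of $r_i\ge0$. Then $\mathbb Er_i^2=1$ and $\mathbb Er_i^4\le2$.

Put $\psi_u=\psi(\sqrt d\langle u,\cdot\rangle)$. By the Funk–Hecke formula, $\Pi_j\psi_u$ is a fixed multiple of $P_j(\langle u,\cdot\rangle)$. Hence
$$\psi(z_i^1)=r_i\psi_{u_i},\qquad\|\Pi_j\psi_u\|^2=b_{1,j}\quad\text{for every }u\in S.\tag{2}$$

### A.1 Proofs for the spectral and regularity estimates

**Proof of Proposition 1.** Since $\psi(t)=(t+|t|)/\sqrt2$, the odd part of $\psi$ is linear. This gives part 1.

Each power of $t$ has nonnegative Gegenbauer coefficients, by (1). The constant Taylor coefficient of $\kappa_l$ is at least $1/\pi$, so $1/\pi\le b_{l,0}\le1$.

For even $j$, the Funk–Hecke formula gives $\lambda_{1,j}=c_dI_j^2$, where
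$$I_j=\int_0^1tP_j(t)(1-t^2)^{(d-3)/2}dt=-\frac{P_j(0)}{(j-1)(j+d-1)}.$$
The last equality is Green's identity for the Gegenbauer equations of $P_j$ and $P_1=t$. By (1), $P_{j+2}(0)=-\frac{j+1}{j+d-1}P_j(0)$. Therefore
$$\frac{\lambda_{1,j+2}}{\lambda_{1,j}}=\Big(\frac{j-1}{j+d+1}\Big)^2<1,$$
and
$$\frac{\lambda_{1,j+2}\,q_{j+2}}{\lambda_{1,j}\,q_j}=\frac{(j-1)^2}{(j+1)(j+2)}\cdot\frac{(j+d-1)(j+d)}{(j+d+1)^2}.$$
This ratio has order one for $j=0$. For $j\ge2$ its logarithm is $-5/j-3/(j+d)+O(j^{-2})$, uniformly in $d$. Summing over even indices gives
$$b_{1,j}\asymp\lambda_{1,j}q_j\asymp j^{-5/2}(1+j/d)^{-3/2}=\varepsilon_j/j.$$

For part 3, the functions $\kappa_2-\kappa/2-t\kappa/(4\pi)$ and $\kappa_{l+1}-\kappa_l/2$ have nonnegative Taylor coefficients. By (1), the coefficient of $P_j$ in $tP_{j-1}$ is at least $1/2$. Thus $b_{l,j}\gtrsim b_{1,j}+b_{1,j-1}$ for $l\ge2$, and one of these two indices is even. ∎

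**Proof of Proposition 2.** We use induction on $l$, simultaneously for all $d$. For $l=1$ the claim follows from (2), Proposition 1 and $\sum_{j\ge k}\varepsilon_j/j\lesssim\varepsilon_k$. Assume it for $l$.

*(i) Restriction to a great circle.* On any great circle, $G_l$ is a $2\pi$-periodic stationary Gaussian process $g$ with covariance $\kappa_l(\cos t)=\sum_j\beta_j\cos jt$. The induction hypothesis for $d=2$ gives $\sum_{j\ge k}\beta_j\lesssim k^{-3}$. Hence
$$\mathbb E|g'(t)-g'(0)|^2=2\sum_jj^2\beta_j(1-\cos jt)\lesssim|t|,$$
and $g$ is almost surely $C^1$.

Let $o(I)$ be the oscillation of $g'$ on an interval $I$ of length at most $4\pi$. Dudley's bound and Gaussian concentration give
$$\|o(I)\|_{L^8}\lesssim|I|^{1/2}.$$
Since $g'$ vanishes somewhere, it follows that $\mathbb E\sup|g'|\lesssim1$. If $g$ has a zero in $I$, then $|g(t_0)|\le|I|\sup|g'|$ at the midpoint $t_0$ of $I$. The probability of this event is therefore at most
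$$\mathbb P(|g(t_0)|\le|I|^{1/2})+\mathbb P(\sup|g'|\ge|I|^{-1/2})\lesssim|I|^{1/2}.$$

*(ii) Slopes at the zeros.* Let $V=\sum g'(z)^2$, summed over the zeros $z$ of $g$ in $[0,2\pi)$. We claim that $\|V\|_{L^2}\lesssim1$.

A zero with $g'(z)\ne0$ is isolated. If $z'$ is the next zero, Rolle's theorem gives $|g'(z)|\le o([z,z'])$. Group these zeros according to the integer $p\ge0$ for which $h/2<z'-z\le h$, where $h=2\pi2^{-p}$. Each cell $[ih,(i+1)h)$ contains at most two zeros of group $p$, and for these $[z,z']\subset I_{p,i}:=[ih,(i+2)h]$. Thus
$$V\le2\sum_{p\ge0}\ \sum_{0\le i<2^p}o(I_{p,i})^2\,\mathbf 1\{g\text{ has a zero in }I_{p,i}\}.$$
By Hölder's inequality, each term has $L^2$ norm $\lesssim h\cdot h^{1/8}$. The claim follows by summation.

*(iii) Second differences.* For $0<\theta\le\pi$, let
$$D_\theta(t)=\psi(g(t+\theta))+\psi(g(t-\theta))-2\psi(g(t)),\qquad J_t=[t-\theta,t+\theta].$$
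If $g$ has no zero in $J_t$, then $|D_\theta(t)|\le\sqrt2\,\theta\,o(J_t)$. If it has a zero $z$ there, then $|D_\theta(t)|\le2\sqrt2\,\theta\,(|g'(z)|+o(J_t))$. Consequently,
$$\int_0^{2\pi}D_\theta^2\,dt\lesssim\theta^2\int_0^{2\pi}o(J_t)^2dt+\theta^3V,\qquad\Big\|\int_0^{2\pi}D_\theta^2\,dt\Big\|_{L^2}\lesssim\theta^3.\tag{3}$$

*(iv) Return to the sphere.* Put $\eta=1/E_k$, and let $T$ be the heat operator on $S$ with multipliers $\exp(-\eta E_j)$. It has the form
$$T\phi(x)=\mathbb E_{v,\Theta}\,\phi(x\cos\Theta+v\sin\Theta),$$
where $v$ is a uniform unit tangent vector at $x$, and the independent angle $\Theta\in[0,\pi]$ satisfies $\mathbb EP_j(\cos\Theta)=\exp(-\eta E_j)$. Using $j=1,2$ and Taylor's formula,
$$\mathbb E(1-\cos\Theta)^2=1-2e^{-\eta}+\frac1d+\frac{d-1}d\,e^{-2d\eta/(d-1)}\le4\eta^2.$$
Hence $\mathbb E\Theta^3\lesssim\eta^{3/2}\asymp\varepsilon_k$.

For uniform $x$, the law of $(x,v)$ is invariant under $v\mapsto-v$ and under rotations in the plane of $x$ and $v$. Jensen's inequality therefore gives
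$$\|\Pi_{\ge k}\phi_{l+1}\|^2\lesssim\|(I-T)\phi_{l+1}\|^2\lesssim\mathbb E_{x,v,\Theta}\int_0^{2\pi}D_\Theta^2\,dt,$$
where $D_\Theta$ is formed from $g(t)=G_l(x\cos t+v\sin t)$. By Minkowski's inequality and (3), the right side has $L^2$ norm $\lesssim\mathbb E\Theta^3\lesssim\varepsilon_k$. ∎

### A.2 Proofs for the upper bound

The Bures distance between positive semidefinite matrices is the metric
$$d_B(A,B)=\min\{\|X-Y\|_{\rm HS}:XX^T=A,\ YY^T=B\};$$
see Bhatia et al. (2019). In particular, $d_B^2(A,B)\le\operatorname{tr}A+\operatorname{tr}B$, and $d_B^2(A,\Pi A\Pi)\le\operatorname{tr}[(I-\Pi)A]$ for every orthogonal projection $\Pi$.

**Lemma 11.** Let $B$ be diagonal with entries $\beta_a>0$, and let $A\succeq0$. Then
$$d_B^2(A,B)\le\chi^2:=2\sum_{a,b}\frac{(A-B)_{ab}^2}{\beta_a+\beta_b}.$$

**Proof.** Let $I+M=B^{-1/2}(B^{1/2}AB^{1/2})^{1/2}B^{-1/2}\succeq0$. Then $A=(I+M)B(I+M)$, so
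$$d_B^2(A,B)\le\rho^2:=\operatorname{tr}BM^2=\tfrac12\sum_{a,b}(\beta_a+\beta_b)M_{ab}^2.$$
Since $M^2(I+M)\succeq0$,
$$\rho^2\le2\operatorname{tr}BM^2+\operatorname{tr}BM^3=\operatorname{tr}M(A-B)\le\rho\chi.$$
The last step is the Cauchy–Schwarz inequality. ∎

By the Skorokhod embedding, $s$ has the law of a Brownian motion at a stopping time $\tau$ with $\mathbb E\tau=1$ and $\mathbb E\tau^5\le C\,\mathbb Es^{10}$ (Hall and Heyde, 1980, Appendix I). Put $p(t)=\mathbb P(\tau\ge t)$. Then
$$\int_0^\infty p\,dt=1,\qquad\int_0^\infty p^{1/4}dt\lesssim1.\tag{4}$$
For Gaussian $s$ we take $\tau=1$.

**Lemma 12.** Let $v_1,\dots,v_n\in\mathbb R^M$ and $K\succeq0$. Let $\tau_j$ be independent copies of $\tau$, and put $\hat K_t=n^{-1}\sum_j\mathbf 1\{\tau_j\ge t\}v_jv_j^T$. Then
$$\mathcal W_2^2\Big(n^{-1/2}\sum_js_jv_j,\ \mathcal N(0,K)\Big)\le\int_0^\infty\mathbb E\,d_B^2(\hat K_t,p(t)K)\,dt.$$

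**Proof.** Let $B_t$ be a Brownian motion in $\mathbb R^{n+M}$, and embed $s_j$ in its $j$-th coordinate. The sum equals $\int H_t\,dB_t$, where $H_t$ has the columns $n^{-1/2}\mathbf 1\{\tau_j\ge t\}v_j$, followed by $M$ zero columns.

The polar decomposition of $K^{1/2}H_t$ gives a predictable $O_t$ with $O_tO_t^T=I_M$ and
$$\|H_t-\sqrt{p(t)}\,K^{1/2}O_t\|_{\rm HS}=d_B(\hat K_t,p(t)K).$$
By Lévy's characterization and (4), $\int\sqrt{p(t)}\,K^{1/2}O_t\,dB_t$ has law $\mathcal N(0,K)$. Itô's isometry completes the proof. ∎

**Proof of Proposition 3.** Drop the index $l$ and write $k=k_*$. If $N<Q_1$, the claimed bounds have order one and are trivial. So assume $Q_k\le N$.

Project onto the degrees at most $k$, which costs $O(\varepsilon_k)$ by Proposition 2. Apply Lemma 12 conditionally on the features. It remains to bound $\mathbb E\,d_B^2(\hat K_t,pK)$ for $p=p(t)>0$, the expectation now including the features.

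Let $1\le j\le k$ be an integer. Projecting further onto the degrees at most $j$ costs $O(p\varepsilon_j)$. Degrees with $\lambda_i=0$ may be omitted, since $\Pi_i\phi=0$ for them. In an orthonormal basis $(e_a)$ of harmonics, $\mathbb E\hat K_t=pK$ is diagonal and
$$\operatorname{Var}(\hat K_t)_{ab}\le\frac pn\,\mathbb E\langle\phi,e_a\rangle^2\langle\phi,e_b\rangle^2.$$
By Lemma 11, the expected squared distance between the projected matrices is at most
$$\frac4N\sum_{i\le j}\lambda_i^{-1}\,\mathbb E\big[\|\Pi_i\phi\|^2\|\Pi_{\ge i}\phi\|^2\big].$$

The term $i=0$ of the sum is $O(1)$. Split the other terms into blocks $h/2<i\le h$, where $h$ runs through $\mathcal D_j=\{j,j/2,j/4,\dots\}\cap[1,\infty)$. Within a block, Proposition 1 gives $\lambda_i^{-1}\lesssim Q_h/\varepsilon_h$. By Proposition 2, the expectations in the block sum to at most $\mathbb E\|\Pi_{>h/2}\phi\|^4\lesssim\varepsilon_h^2$. Therefore
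$$\mathbb E\,d_B^2(\hat K_t,pK)\lesssim p\,\varepsilon_j+\frac1N\sum_{h\in\mathcal D_j}Q_h\varepsilon_h.\tag{5}$$

Let $d\ge5$. If $p^{1/4}k\ge1$, take $j=\lfloor p^{1/4}k\rfloor$. By Lemma 13(i,ii) and $Q_k\le N$, both terms in (5) are $\lesssim p^{1/4}\varepsilon_k$. If $p^{1/4}k<1$, the trace bound gives
$$\mathbb E\,d_B^2(\hat K_t,pK)\le2p\le2p^{1/4}k^{-3}\lesssim p^{1/4}\varepsilon_k.$$
Integrating in $t$ with (4) proves the first claim.

For Gaussian $s$ we have $p=\mathbf 1_{[0,1]}$. When $d\le4$, use (5) with $j=k$, together with $Q_h\varepsilon_h\asymp h^{d-4}$ and $k\asymp N^{1/(d-1)}$. ∎

**Proof of Theorem 4.** Let $\delta$ be the bound of Proposition 3. We construct couplings of $(z^l_i)_i$ with i.i.d. fields $(g^l_i)_i$ such that $e_l^2:=\max_i\mathbb E\|z_i^l-g_i^l\|^2\lesssim\delta$. Here $g^1_i=z^1_i$, and $g_i^l$ has the law of $G_{l-1}$ for $l\ge2$.

Given the coupling at layer $l$, draw $W^{l+1}$ independently and set
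$$y_i=N_l^{-1/2}\sum_jW^{l+1}_{ij}\psi(g^l_j).$$
The weights are centered with unit variance and $\psi$ is $\sqrt2$-Lipschitz, so $\mathbb E\|z_i^{l+1}-y_i\|^2\le2e_l^2$.

Conditionally on layer $l$, the $y_i$ are i.i.d. with the law $\mu$ of Proposition 3. Couple each $y_i$ optimally with a copy $g_i^{l+1}$ of $G_l$, conditionally independently over $i$. The conditional law of $(g_i^{l+1})_i$ is a fixed product measure, so these fields are i.i.d. This gives $e_{l+1}\le\sqrt2\,e_l+C\sqrt\delta$. Finally, $\mathcal W_2(f,G_L)\le e_{L+1}$. ∎

### A.3 Proofs for the lower bound

**Proof of Theorem 5.** Let $R\ge3$ be an integer to be chosen, and put $k=2Rk_*$. The implicit constants in steps (i)–(iii) do not depend on $R$. Since $Q_{2k_*}>N$, Lemma 13(iii) gives
$$A:=Q_k/N\ge Rd^2/6.\tag{6}$$
Any coupling of $f$ with $G=G_L$ extends to a coupling of all the weights with $G$. Fix one.

*(i) The test function.* Let $\mathcal J$ be the set of even integers in $[k,2k]$, and let $\Pi_{\mathcal J}=\sum_{j\in\mathcal J}\Pi_j$. By Proposition 1,
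$$B:=\sum_{j\in\mathcal J}b_{1,j}\asymp\varepsilon_k.$$
Let $C_u=\{u'\in S:\langle u,u'\rangle\ge1-1/(2E_{2k})\}$ and $\omega=\sigma(C_u)$. By the Funk–Hecke formula,
$$\zeta_u:=\frac1\omega\int_{C_u}\Pi_{\mathcal J}\psi_{u'}\,d\sigma(u')=\sum_{j\in\mathcal J}\rho_j\Pi_j\psi_u,$$
where $\rho_j$ is the average of $P_j(\langle u,\cdot\rangle)$ over $C_u$. Since $|P_j'|\le E_{2k}$, we have $\rho_j\in[1/2,1]$.

Define
$$a=(N_2\cdots N_L)^{-1/2}\,(W^{L+1}\cdots W^2)^T\in\mathbb R^N,\qquad h=N^{-1/2}\sum_{i=1}^Na_ir_i\zeta_{u_i}.$$
The vector $a$ is independent of the first layer, and $\mathbb Eaa^T=I$. Hence $\mathbb E\|h\|^2\le B$.

*(ii) Correlation with the network.* Let $W$ be a weight matrix with $n$ rows, and let $y$ be a fixed vector. By symmetry of the weights, the even part of $\psi$ does not contribute to $\mathbb E[W^T\psi(Wy)]$. Thus
$$\mathbb E[W^T\psi(Wy)]=ny/\sqrt2.$$
Integrating out $W^{L+1},\dots,W^2$ in this order gives
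$$\mathbb E[a_if\mid w_1,\dots,w_N]=2^{-(L-1)/2}N^{-1/2}r_i\psi_{u_i}.$$
It follows that
$$\mathbb E\langle f,h\rangle=2^{-(L-1)/2}\sum_{j\in\mathcal J}\rho_jb_{1,j}\gtrsim\varepsilon_k.\tag{7}$$

*(iii) Correlation with the Gaussian process.* For each $u$, the variable $g(u)=\langle G,\Pi_{\mathcal J}\psi_u\rangle$ is a centered Gaussian. By Propositions 1 and 2, its variance satisfies
$$v^2=\sum_{j\in\mathcal J}\lambda_{L,j}b_{1,j}=\sum_{j\in\mathcal J}\lambda_{1,j}b_{L,j}\le\lambda_{1,k}\sum_{j\ge k}b_{L,j}\lesssim\frac{\varepsilon_k^2}{Q_k}.$$
Let $\nu=(N\omega)^{-1}\sum_i\mathbf 1_{C_{u_i}}$, a random probability density on $S$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\langle G,h\rangle\le\Big(N\,\mathbb E\int g^2\nu\,d\sigma\Big)^{1/2}.$$
The entropy inequality, together with $\int\nu\log\nu\le\log\int\nu^2$, gives for every realization
$$\frac1{4v^2}\int g^2\nu\,d\sigma\le\log\int\nu^2d\sigma+\log\int e^{g^2/(4v^2)}d\sigma.$$
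Each term on the right involves only one marginal of the coupling. We have
$$\mathbb E\int\nu^2d\sigma\le1+\frac1{N\omega},\qquad\mathbb E\int e^{g^2/(4v^2)}d\sigma=\sqrt2.$$

A cap of Euclidean radius $\eta\le2$ has measure at least $\frac12(\eta/2)^{d-1}$ (Ball, 1997, Lemma 2.3). Here $\eta^{-2}=E_{2k}\le8d(1+k/d)^2$, so Lemma 13(iv) yields $1/\omega\le4(32d)^{d/2}Q_k$. Applying Jensen's inequality to the two logarithms, we obtain
$$\mathbb E\langle G,h\rangle\lesssim\varepsilon_k\Big(\frac{d\log(32d)+\log(2+A)}{A}\Big)^{1/2}.\tag{8}$$

*(iv) Choice of $R$.* By (6), the last factor in (8) tends to zero as $R\to\infty$, uniformly in $d$ and $N$. Fix $R$ so large that (8) is at most half of the lower bound in (7). Then
$$\varepsilon_k\lesssim\mathbb E\langle f-G,h\rangle\le\big(B\,\mathbb E\|f-G\|^2\big)^{1/2}.$$
Hence $\mathbb E\|f-G\|^2\gtrsim\varepsilon_k\ge(2R)^{-3}\varepsilon_{k_*}$. ∎

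**Proof of Corollary 6.** The first claim combines Theorems 4 and 5.

For integer $k$ we have $Q_k\le d^{2k}$, and $Q_k\ge(d/k)^k\ge d^{k/2}$ when $2\le k\le\sqrt d$. For $d\le N\le e^{\sqrt d}$, it follows that $k_*\asymp\log N/\log d$ and $k_*\lesssim d$.

For the second range, Lemma 13(iv) and the bound $Q_k\le(k+d)^{d-1}/(d-2)!$ give $Q_k^{1/(d-1)}\asymp1+k/d$. Also $Q_k\le k(e+ed/k)^k\le2^d$ for integers $k\le cd$, where $c$ is a small absolute constant. Hence $N\ge2^d$ implies $k_*\gtrsim d$, and then $k_*\asymp dN^{1/(d-1)}$. ∎

### A.4 Proofs for the low-dimensional setting

We use the following facts on $\mathbb R^M$. Here $\mathcal I$ denotes relative Fisher information.

- **Transport along the Ornstein–Uhlenbeck flow** (Otto and Villani, 2000). Let $dX_t=-K^{-1}X_t\,dt+\sqrt2\,dB_t$ and $G\sim\mathcal N(0,K)$. For $0<t<t'$,
$$\frac d{dt}\mathrm{KL}(X_t\|G)=-\mathcal I(X_t\|G),\qquad\mathcal W_2(X_t,X_{t'})\le\int_t^{t'}\mathcal I(X_u\|G)^{1/2}du.$$
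- **Talagrand's inequality** (Talagrand, 1996). If $K\preceq I$, then $\mathcal W_2^2(X,G)\le2\,\mathrm{KL}(X\|G)$.
- **HSI inequality** (Ledoux et al., 2015). Let $Y$ be centered with a smooth density. Suppose that $\mathbb E\langle Y,V(Y)\rangle=\mathbb E\langle I+A(Y),\nabla V(Y)\rangle_{\rm HS}$ for all test vector fields $V$, and that $\mathbb E\|A(Y)\|_{\rm HS}^2\le\mathcal S^2$. Then, for standard Gaussian $Z$,
$$\mathrm{KL}(Y\|Z)\le\tfrac12\mathcal S^2\log\big(1+\mathcal I(Y\|Z)/\mathcal S^2\big).\tag{9}$$
The right side is increasing in $\mathcal S^2$.

**Proof of Proposition 8.** By projection and passage to the limit, we may assume that the dimension is finite and $K\succ0$. Start the Ornstein–Uhlenbeck flow at $X_0=X$.

The law of $X_t$ is obtained by adding to $X$ a Gaussian noise of covariance $K(e^{2tK^{-1}}-I)\succeq tI$ and then applying $e^{-tK^{-1}}$. This operation preserves the law of $G$. By data processing, $\mathrm{KL}(X_t\|G)\le\mathrm{KL}^t(X\|G)$.

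The first two facts above and the Cauchy–Schwarz inequality give
$$\mathcal W_2^2(X_t,X_{2t})\le t\,\mathrm{KL}^t(X\|G),\qquad\mathcal W_2^2(X_1,G)\le2\,\mathrm{KL}^1(X\|G).$$
Also,
$$\mathbb E\|X_t-X\|^2=2\sum_a\lambda_a(1-e^{-t/\lambda_a})\le2\sum_a\min(\lambda_a,t).$$
Apply the triangle inequality along $t=2^{-p_0},\dots,1/2,1$. ∎

**Proof of Proposition 9.** Fix a projection as in Definition 7 and suppress it from the notation. Write $K=K_1$ and $\hat K=N^{-1}\sum_ir_i^2\,\psi_{u_i}\otimes\psi_{u_i}$.

By Proposition 1, $\lambda_{1,j}\lesssim j^{-d-2}$ and $n_j\asymp j^{d-2}$ for $j\ge1$. Hence
$$m_\gamma:=\operatorname{tr}K(K+\gamma I)^{-1}\lesssim\gamma^{-\alpha}\quad\text{for all }\gamma>0.\tag{10}$$
Let $\xi_i=(K+\gamma I)^{-1/2}r_i\psi_{u_i}$. By (2), $\|\xi_i\|^2=r_i^2m_\gamma$. Also $\mathbb E\xi_i\xi_i^T\preceq I$. Define
$$\Delta=\Delta_\gamma=\frac1N\sum_i\xi_i\xi_i^T-\mathbb E\xi_1\xi_1^T,\qquad\Delta'=\frac1N\sum_ir_i^2\xi_i\xi_i^T-\mathbb Er_1^2\xi_1\xi_1^T.$$
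With independent standard Gaussian vectors $Z_1,Z_2$, put
$$Y'=f+\sqrt{\gamma/2}\,Z_1,\qquad Y=(K+\gamma I)^{-1/2}\big(Y'+\sqrt{\gamma/2}\,Z_2\big).$$
Given the first layer, $Y\sim\mathcal N(0,I+\Delta)$. The quantity to bound is $\mathrm{KL}(Y\|Z)$.

*(i) Moments.* Let $U=\xi_1\xi_1^T-\mathbb E\xi_1\xi_1^T$. Then
$$\mathbb EU^2\preceq2m_\gamma\,\mathbb E\xi_1\xi_1^T,\qquad\mathbb E\operatorname{tr}U^4\lesssim m^4.$$
Expand the powers of $\Delta$, using $\operatorname{tr}(ABAB)\le\operatorname{tr}A^2B^2$ for symmetric $A,B$. For $m\lesssim N$ this gives
$$\mathbb E\|\Delta\|_{\rm HS}^2\lesssim\frac{m^2}N,\qquad\mathbb E\operatorname{tr}\Delta^4\le\frac{\mathbb E\operatorname{tr}U^4}{N^3}+\frac{3\operatorname{tr}(\mathbb EU^2)^2}{N^2}\lesssim\frac{m^3}{N^2}.\tag{11}$$
The same bounds hold for $\Delta'$, since $r_1$ has bounded moments of every fixed order.

*(ii) Small eigenvalues.* Let $J_\gamma=\mathbb E\operatorname{tr}\Delta^2(I+\Delta)^{-1}$. All eigenvalues of $I+\Delta$ are at least $\gamma/2$. Let $c(\eta)$ be the number of them below $\eta$, where $\eta\le1/4$. On a subspace of dimension $c(\eta)$,
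$$\langle v,(\hat K+\gamma I)v\rangle\le\eta\,\langle v,(K+\gamma I)v\rangle.$$
In particular, $\gamma\|v\|^2$ is bounded by the right side. With $\gamma'=\gamma/(4\eta)\ge\gamma$, it follows that on this subspace
$$\langle v,(\hat K+\gamma'I)v\rangle\le\tfrac12\langle v,(K+\gamma'I)v\rangle.$$
Thus $\Delta_{\gamma'}$ has at least $c(\eta)$ eigenvalues that are at most $-1/2$. By (11) at level $\gamma'$,
$$\mathbb E\,c(\eta)\lesssim\eta^{3\alpha}m^3/N^2.$$

Summing over dyadic $\eta\in[\gamma/2,1/4]$,
$$J_\gamma\lesssim\frac{m^2}N+\frac{m^3}{N^2}\sum_\eta\eta^{3\alpha-1}.$$
For $d=3,4$ we have $3\alpha>1$, and the sum is bounded. For $d=2$ it is $O(\gamma^{-1/4})=O(m)$. In the stated ranges of $m$, we obtain
$$J_\gamma+J_{\gamma/2}\lesssim\begin{cases}m^2/N,&d=3,4,\\ m^{5/2}/N,&d=2.\end{cases}\tag{12}$$

*(iii) Information about one neuron.* For symmetric $A$ with $I+A\succ0$, the Hilbert–Carleman determinant $\det_2(I+A)=\det(I+A)e^{-\operatorname{tr}A}$ satisfies
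$$2\,\mathrm{KL}\big(\mathcal N(0,I+A)\|\mathcal N(0,I)\big)=-\log{\det}_2(I+A)\le\operatorname{tr}A^2(I+A)^{-1}.$$
This is the inequality $x-\log(1+x)\le x^2/(1+x)$ applied to the eigenvalues, as in Minh (2022). It bounds the mutual information between $(w_1,\dots,w_N)$ and $Y'$ by $J_{\gamma/2}/2$. By independence and symmetry of the neurons, the mutual information between $w_1$ and $Y'$ is at most $J_{\gamma/2}/(2N)$.

Let $H^2=\int(\sqrt{\pi_{Y'}}-\sqrt\pi)^2$, where $\pi$ is the density of $w_1$ and $\pi_{Y'}$ is its conditional density given $Y'$. Since $H^2\le\mathrm{KL}(\pi_{Y'}\|\pi)$,
$$\mathbb EH^2\le J_{\gamma/2}/(2N).$$

*(iv) The conditional covariance.* Let $\bar\Delta=\mathbb E[\Delta\mid Y']$ and $\bar\Delta'=\mathbb E[\Delta'\mid Y']$. Fix $Y'$ and consider $F(w_1)=\langle\xi_1,\bar\Delta\xi_1\rangle$. By exchangeability, $\int F(\pi_{Y'}-\pi)=\|\bar\Delta\|_{\rm HS}^2$. The Cauchy–Schwarz inequality gives
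$$\|\bar\Delta\|_{\rm HS}^4\le2H^2\int F^2(\pi_{Y'}+\pi).$$
We have $F^2\le m_\gamma r_1^2\langle\xi_1,\bar\Delta^2\xi_1\rangle$ and $\mathbb Er_1^2\xi_1\xi_1^T\preceq2I$. Hence the last integral is at most
$$m_\gamma\big(4\|\bar\Delta\|_{\rm HS}^2+\operatorname{tr}\bar\Delta^2\bar\Delta'\big)\lesssim m\big(\|\bar\Delta\|_{\rm HS}^2+T\big),\qquad T=\operatorname{tr}\bar\Delta^4+\operatorname{tr}\bar\Delta'^{\,4},$$
by Hölder's inequality for Schatten norms with exponents $(2,4,4)$.

Distinguishing whether or not $\|\bar\Delta\|_{\rm HS}^2\le T$, we conclude that $\|\bar\Delta\|_{\rm HS}^2\lesssim mH^2+T$. By Jensen's inequality and (11),
$$\mathcal S^2:=\mathbb E\|\bar\Delta\|_{\rm HS}^2\lesssim\frac{mJ_{\gamma/2}}N+\frac{m^3}{N^2}.\tag{13}$$

*(v) Application of the HSI inequality.* Gaussian integration by parts, conditionally on the first layer, gives
$$\mathbb E[\langle Y,V(Y)\rangle-\operatorname{div}V(Y)]=\mathbb E\langle\Delta,\nabla V(Y)\rangle_{\rm HS}=\mathbb E\langle\bar\Delta,\nabla V(Y)\rangle_{\rm HS}.\tag{14}$$
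Thus (9) applies with $A(Y)=\mathbb E[\bar\Delta\mid Y]$. By convexity of Fisher information, $\mathcal I(Y\|Z)\le J_\gamma$. Together with (12) and (13), this proves the claim for $d=3,4$.

For $d=2$ we use a different bound on the Fisher information. Integration by parts in $Z_2$ shows that the right side of (14) equals
$$\sqrt{2/\gamma}\;\mathbb E\big\langle\bar\Delta(K+\gamma I)^{1/2}Z_2,V(Y)\big\rangle.$$
Its absolute value is at most $2\gamma^{-1/2}\mathcal S\,(\mathbb E\|V(Y)\|^2)^{1/2}$, because $Z_2$ is independent of $\bar\Delta$. The left side of (14) is the $L^2$ pairing of $V(Y)$ with the relative score of $Y$. Hence $\mathcal I(Y\|Z)\le4\mathcal S^2/\gamma$, and (9) gives
$$\mathrm{KL}(Y\|Z)\le\tfrac12\mathcal S^2\log(1+4/\gamma).$$
The claim follows from (12), (13) and $\gamma=m^{-4}$. ∎

**Proof of Theorem 10.** Apply Proposition 8, with $2^{-p_0}$ the smallest dyadic level allowed in Proposition 9. Note that $\gamma=m^{-1-3/(d-1)}$. By (10),
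$$\sum_a\min(\lambda_a,\gamma)\le2\gamma m_\gamma\lesssim m^{-3/(d-1)}.$$

For $d=3,4$, the finest level has $m\asymp N$, and
$$\gamma\,\mathrm{KL}^\gamma(f\|G_1)\lesssim N^{-3/(d-1)}\Big(\frac mN\Big)^{2-3/(d-1)}\log\frac{2N}m.$$
The exponent of $m/N$ is positive and $m$ runs through a geometric sequence. The square roots therefore sum to $O(N^{-3/(2d-2)})$. Theorem 5 gives the matching lower bound.

For $d=2$, the finest level has $m\asymp N^{2/3}$, so the first term of Proposition 8 is $O(1/N)$. Also $\gamma\,\mathrm{KL}^\gamma(f\|G_1)\lesssim N^{-2}m^{-1/2}\log(2m)$, and the square roots sum to $O(1/N)$.

For the lower bound when $d=2$, consider the functional $\Phi(g)=\cos\big(b_{1,0}^{-1/2}\int g\,d\sigma\big)$, which is $\sqrt\pi$-Lipschitz on $\mathcal H$. By (2), $b_{1,0}^{-1/2}\int f\,d\sigma=N^{-1/2}\sum_iW^2_{1i}r_i$. Therefore
$$\mathbb E\Phi(f)-\mathbb E\Phi(G_1)=\Big(1+\frac1{2N}\Big)^{-N}-e^{-1/2}\gtrsim\frac1N.\qquad∎$$

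### A.5 Miscellaneous technical results

**Lemma 13.** Let $1\le h\le k$ be real numbers.

(i) $(k/h)^{3/2}\le\varepsilon_h/\varepsilon_k\le(k/h)^3$.

(ii) If $d\ge5$, then $Q_h\varepsilon_h\le24(h/k)Q_k\varepsilon_k$.

(iii) If $R\ge3$, then $Q_{Rk}\ge Rd^2Q_k/6$.

(iv) $Q_k\ge\frac12(1+k/d)^{d-1}$.

**Proof.** Part (i) holds because $k^{3/2}\varepsilon_k$ decreases and $k^3\varepsilon_k$ increases.

For (ii), write
$$\frac{Q_h}{h^4}=\prod_{i=1}^3\Big(\frac1h+\frac1i\Big)\prod_{i=4}^{d-2}\Big(1+\frac hi\Big).$$
The first product lies in $[1/6,4]$ and the second is nondecreasing in $h$. Combine this with $h^3\varepsilon_h\le k^3\varepsilon_k$.

For (iii),
$$\frac{Q_{Rk}}{Q_k}=R\prod_{i=1}^{d-2}\frac{i+Rk}{i+k}\ge R\prod_{i=1}^{d-2}\frac{i+3}{i+1}=\frac{Rd(d+1)}6.$$

For (iv), use $1+k/i\ge1+k/d$ and $k\ge(1+k/d)/2$. ∎
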